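\documentclass[a4paper, 11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{indentfirst}
\usepackage{framed}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\epi}{epi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}

\allowdisplaybreaks

\title{A smooth convex function on Hilbert space whose minimizer cannot be approached in norm with nonnegative steps and momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

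\maketitle

\begin{abstract}
On an infinite dimensional separable Hilbert space we construct an explicit convex function, with Lipschitz continuous gradient and a unique minimizer, which has the following property. A curve that starts at any other point, and moves only against nonnegative combinations of the gradients it has met, stays at a positive distance from the minimizer. Gradients of Moreau envelopes with bounded parameters may be used as well. The lower bound does not depend on the coefficients, which can be adaptive, random or tuned to the function. Thus one function rules out strong convergence to the minimizer, from every other starting point, for the gradient flow, for gradient descent and the heavy ball and Nesterov methods started at rest with arbitrary nonnegative steps and momenta, and for proximal point methods with bounded steps. For the second order system of Csetnek and Karapetyants, in their setting of fast rates and with a bounded Moreau parameter, strong convergence fails on this function for an open dense set of initial data. With objective functions that depend on the method, we also show that an unbounded Moreau parameter does not restore strong convergence in that setting, and that no deterministic Fej\'er monotone algorithm based on values, gradients and proximal points converges strongly to a minimizer for every smooth convex function which has one.
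\end{abstract}

\section{Introduction}

Let $H$ be a real separable Hilbert space of infinite dimension, with inner product $\langle \cdot, \cdot \rangle$ and norm $\| \cdot \|$. We are interested in the convergence in norm of the solutions of
\begin{equation}\label{Syst}
    \ddot x(t) + \frac{\alpha}{t} \dot x(t) + \beta \frac{d}{dt} \nabla \Phi_{\lambda(t)}(x(t)) + b(t) \nabla \Phi_{\lambda(t)}(x(t)) + \varepsilon(t) x(t) = 0 \quad \text{for } t \geq t_0,
\end{equation}
with $x(t_0) = x_0$ and $\dot x(t_0) = \dot x_0$, and of the algorithms related to it. Here $\alpha, t_0 > 0$ and $\beta \geq 0$. The time scaling $b$, the Moreau parameter $\lambda$ and the Tikhonov parameter $\varepsilon$ are continuous nonnegative functions, and
\[
\Phi_\lambda(x) = \min_{p \in H} \left\{ \Phi(p) + \frac{1}{2\lambda} \| x - p \|^2 \right\}, \qquad \Phi_0 = \Phi,
\]
is the Moreau envelope of the convex objective $\Phi$. The system was designed for nonsmooth objectives, but all our counterexamples belong to the class
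\[
\cF = \{ \Phi : H \to \R \ : \ \Phi \text{ is convex and differentiable, } \nabla \Phi \text{ is $1$-Lipschitz, } \argmin \Phi \neq \emptyset \}.
\]
We write $\Phi^*$ for the minimal value and $x^*$ for the minimizer of minimal norm.

Csetnek and Karapetyants \cite{CK} introduced \eqref{Syst} and studied it in two incompatible settings. In the first one $\int^{+\infty} t \varepsilon(t) dt$ is finite and the values decrease at the rate $o(1/(t^2 b(t)))$, but nothing is said about convergence in norm. In the second one $\varepsilon$ decays more slowly, and strong convergence results take the place of the fast rates. It is natural to ask whether the Tikhonov term is really needed, or whether a good tuning of the damping, the time scaling and the smoothing could do its work. A formula in the proof of \cite[Lemma 2]{CK} makes the smoothing a serious candidate: the minimizer of $\Phi_\lambda + \frac{\varepsilon}{2} \| \cdot \|^2$ is
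\[
\frac{1}{1 + \lambda \varepsilon} \prox_{(\lambda + 1/\varepsilon) \Phi}(0),
\]
so that $\lambda$ and $1/\varepsilon$ enter the proximal mapping only through their sum. We answer this question in the negative, and the obstruction turns out to apply far beyond \eqref{Syst}.

\subsection{Time scaling and weak convergence}

The damping $\alpha/t$ comes from the model of Nesterov's method proposed by Su, Boyd and Cand\`es \cite{SBC}. Its trajectories converge weakly when $\alpha > 3$ \cite{ACPR}. For the critical value $\alpha = 3$ see \cite{JR, BFN}, and for nonconvergent trajectories with $\alpha < 3$ see \cite{Sharp, Nonconv}. Hessian-driven damping was added in \cite{APR}, the Moreau envelope in \cite{AC}, and the combination of both with time scaling was studied in \cite{BK}. Recent work on such systems includes \cite{LS, Resc}. Without regularization, strong convergence is known under additional assumptions on the objective, for instance when it is even or when its set of minimizers has interior points \cite{Bruck, ACPR}.

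That weak convergence cannot always be improved was shown by Genel and Lindenstrauss \cite{GL} for averaged iterations of a nonexpansive map, and by Baillon \cite{Baillon} for the subgradient flow. G\"uler \cite{Guler} transferred Baillon's example to the proximal point algorithm with bounded steps, the starting point being chosen after the steps. Hundal \cite{Hundal} found a cone and a hyperplane for which a sequence of alternating projections does not converge in norm. His example has since been carried over to other algorithms \cite{BMR, BBDHV, BuiC}. In each of these works a method is fixed, and particular orbits are followed, or compared with those of an earlier example. Such arguments do not tell whether another starting point, a line search, a restart rule or a different momentum would have succeeded. A statement about all starting points is known for products of three orthogonal projections \cite{KP}, but there the order of the projections is chosen so as to produce divergence.

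\subsection{Tikhonov regularization}

For the subgradient flow, a term $\varepsilon(t) x(t)$ with $\varepsilon(t) \to 0$ and $\int^{+\infty} \varepsilon(t) dt = +\infty$ forces strong convergence to $x^*$ \cite{CPS}. For the damping $\alpha/t$, the papers \cite{ACR, BCL, CK} give conditions under which $\liminf_{t \to +\infty} \| x(t) - x^* \| = 0$, and the limit exists if the trajectory stays on one side of the sphere of radius $\| x^* \|$. Convergence of the whole trajectory was obtained for more slowly vanishing damping in \cite{ABCR, L, K}, and the removal of the condition on the sphere is the subject of \cite{Ball}. In discrete time, Bauschke and Combettes \cite{BC01} turn Fej\'er monotone methods into strongly convergent ones by projecting the starting point onto intersections of half-spaces. All these devices keep pulling the state towards a fixed reference point.

We shall say that \eqref{Syst} is in the \emph{fast setting} if the assumptions of \cite[Theorems 4 and 5]{CK} hold. These are: $\alpha > 3$ and $\beta > 0$; the functions $b$ and $\lambda$ are positive, differentiable and non-decreasing; $\varepsilon$ is continuously differentiable, with $\int_{t_0}^{+\infty} t \varepsilon(t) dt < +\infty$; and, for some $\bar a \geq 1$ and $\zeta \in (0, \alpha - 3)$,
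\[
2 \dot \varepsilon \leq - \bar a \beta \varepsilon^2, \quad b(t_0) \geq \frac{\beta}{t_0}, \quad b(t_0) > \frac{1}{\bar a}, \quad (\alpha - 3 - \zeta) t b - t^2 \dot b \geq \beta (\alpha - 2).
\]
According to those theorems, every trajectory is then bounded and
\begin{equation}\label{Rate}
\Phi_{\lambda(t)}(x(t)) - \Phi^* = o \left( \frac{1}{t^2 b(t)} \right) \quad \text{as } t \to +\infty.
\end{equation}

\subsection{Our contribution}

We construct one explicit function $F \in \cF$ with $\argmin F = \{ 0 \}$ for which the following holds (Theorem \ref{Main} and Corollary \ref{Schemes}). For every $x_0 \neq 0$ and every $\Lambda \geq 0$ there is $\rho > 0$ such that
\[
\| x(t) \| \geq \rho \quad \text{for all } t \geq t_0
\]
along every continuous curve which starts at $x_0$ and whose displacements are opposite to nonnegative combinations of the gradients $\nabla F_\lambda$, $0 \leq \lambda \leq \Lambda$, at points already visited. No equation is imposed on the curve. The result therefore covers all nonnegative step sizes, momenta and time scalings at once, even those chosen with full knowledge of $F$. To our knowledge, even the following special case is new: no nonconstant trajectory of the gradient flow of $F$ converges strongly.

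We then prove three further results.

\begin{itemize}
\item Let $\alpha > 1$, $t b(t) \geq \alpha \beta$ for large $t$, and $\int^{+\infty} t \varepsilon(t) dt < +\infty$. This includes the fast setting. If $\lambda$ is bounded and $\Phi = F$, then $\liminf_{t \to +\infty} \| x(t) - x^* \| > 0$ for an open dense set of initial data of \eqref{Syst} (Theorem \ref{Generic}).

\item If $\lambda$ is unbounded, strong convergence to a minimizer still fails for some $\Phi \in \cF$ and some initial data (Corollary \ref{Prescribed}). The same is true when $b \geq \alpha\beta/t$ and $\lambda$ are chosen by an arbitrary causal feedback, provided that $\int_{t_0}^{+\infty} t \varepsilon(t) dt \leq (\alpha - 1)/2$ (Theorem \ref{Feedback}).

\item No deterministic Fej\'er monotone algorithm converges strongly to a minimizer for all $\Phi \in \cF$, even if it may evaluate the function, its gradient and its proximal mappings, of any parameter, at arbitrary points (Theorem \ref{BlackBox}).
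\end{itemize}

The idea of turning a vector through successive coordinate planes with a summable loss of length belongs to \cite{GL, Baillon, Hundal}, and the last two results use a resisting oracle in the sense of Nemirovski and Yudin \cite{NY}. We add two ingredients. The first is an energy which measures the distance from the current point to a cone containing all past gradients. It makes it unnecessary to know the trajectory. The second is a chain of planes which is infinite in both directions, and which allows us to treat all starting points. This chain defines a function that takes the value $+\infty$, and $F$ is its Moreau envelope.

Section \ref{S2} contains preparatory material. The function $F$ is constructed and studied in Section \ref{S3}. Section \ref{S4} deals with the trajectories of \eqref{Syst}, and Section \ref{S5} with general algorithms. In Section \ref{S6} we consider polynomial parameters and show that the main restrictions cannot be dropped.

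\section{Preparatory results}\label{S2}

We use the following standard facts \cite{BC}. Let $\Psi$ be proper, convex and lower semicontinuous, and let $\mu > 0$. The envelope $\Psi_\mu$ is convex, has the same minimizers as $\Psi$, and has a $1/\mu$-Lipschitz gradient. If $g = \nabla \Psi_\mu(x)$, then
\begin{equation}\label{Prox}
p = x - \mu g = \prox_{\mu \Psi}(x) \quad \text{and} \quad g \in \partial \Psi(p).
\end{equation}
The point $p$ depends continuously on $(\mu, x)$, and $(\Psi_\mu)_\lambda = \Psi_{\mu + \lambda}$. For a closed convex cone $K$ with polar cone $K^\circ$ one has $K^{\circ\circ} = K$ and $\dist(x, K) = \| \proj_{K^\circ} x \|$.

Let $\Phi \in \cF$. With $g(t) = \nabla \Phi_{\lambda(t)}(x(t))$ and $v = \dot x + \beta g$, we understand \eqref{Syst} as the first order system
\begin{equation}\label{First}
\dot x = v - \beta g, \qquad \dot v = - \frac{\alpha}{t} v - \left( b - \frac{\alpha \beta}{t} \right) g - \varepsilon x.
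\end{equation}
The map $\nabla \Phi_\lambda = \nabla \Phi \circ \prox_{\lambda \Phi}$ is $1$-Lipschitz and depends continuously on $\lambda \geq 0$. Hence \eqref{First} has unique global solutions, forward and backward in time on $[t_0, +\infty)$, and $(x_0, \dot x_0) \mapsto (x(T), v(T))$ is a homeomorphism of $H \times H$ for every $T \geq t_0$.

The Tikhonov term can be removed with the help of the scalar equation
\begin{equation}\label{Scalar}
\ddot u(t) + \frac{\alpha}{t} \dot u(t) + \varepsilon(t) u(t) = 0.
\end{equation}

\begin{lemma}\label{Change}
Suppose that on $[T, +\infty)$ the function $u$ is a positive non-increasing solution of \eqref{Scalar} and $t b(t) \geq \alpha \beta$. Let $(x, v)$ solve \eqref{First}, and put $y = x/u$ and $w = T^\alpha (u(T) v(T) - \dot u(T) x(T))$. Then, for every $t \geq T$, the vector
\[
\frac{w}{t^\alpha u^2(t)} - \dot y(t)
\]
belongs to the closed convex cone generated by $\{ g(\tau) : T \leq \tau \leq t \}$.
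\end{lemma}

\begin{proof}
For $W = t^\alpha (u v - \dot u x)$, equations \eqref{First} and \eqref{Scalar} give
\[
\dot W = - t^\alpha \left[ \left( b - \frac{\alpha \beta}{t} \right) u - \beta \dot u \right] g, \qquad \dot y = \frac{W}{t^\alpha u^2} - \frac{\beta}{u} g.
\]
The expression in square brackets is nonnegative and $W(T) = w$. It remains to integrate the first identity and insert the result in the second one.
\end{proof}

Next we introduce an increasing family of cones. Fix an orthonormal basis $(e_n)_{n \in \Z}$ of $H$, and let $P_n$ be the orthogonal projection onto the closed span of $\{ e_i : i \geq n \}$. For $n \in \Z$ and $\theta \in [0, \pi]$ define the orthonormal pair
\[
a_n(\theta) = - \cos \theta \, e_n - \sin \theta \, e_{n+1}, \qquad q_n(\theta) = a_n'(\theta) = \sin \theta \, e_n - \cos \theta \, e_{n+1},
\]
and the closed convex cone
\[
K_{n \pi + \theta} = \{ z \in H : P_n z \in \R_+ a_n(\vartheta) \text{ for some } \vartheta \in [0, \theta] \}.
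\]
The pairs $(n, \pi)$ and $(n + 1, 0)$ both give the cone $\{ z : P_{n+1} z \in - \R_+ e_{n+1} \}$. So $K_s$ is well defined for all $s \in \R$, and it increases with $s$. We write $a_s = a_n(\theta)$ when $s = n \pi + \theta$ with $0 \leq \theta < \pi$, and
\[
D_s(x) = \dist(x, K_s).
\]
The function $D_s$ is subadditive and $D_s(x) \leq \| x \|$. In particular,
\begin{equation}\label{Mono}
x - x' \in K_s \quad \Longrightarrow \quad D_s(x) \leq D_s(x').
\end{equation}
We have $\ker P_n \subseteq K_{n \pi} \subseteq \ker P_{n+1}$. Moreover $q_n(\theta) \in K_{n \pi + \theta}^\circ$, because $\langle a_n(\vartheta), q_n(\theta) \rangle = \sin(\vartheta - \theta)$. Consequently
\begin{equation}\label{Bounds}
\| P_{n+1} x \| \leq D_{n \pi}(x) \leq \| P_n x \|, \qquad D_{n \pi + \theta}(x) \geq \langle x, q_n(\theta) \rangle.
\end{equation}

\begin{lemma}\label{Cones}
For all $x \in H$ and $r \leq s$,
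\[
0 \leq D_r(x) - D_s(x) \leq \int_r^s \langle x, a_\tau \rangle_+ \, d\tau \leq (s - r) \| x \|.
\]
In particular, $(s, x) \mapsto D_s(x)$ is continuous.
\end{lemma}

\begin{proof}
By additivity we may assume that $r = n \pi + \theta_1$ and $s = n \pi + \theta_2$ with $0 \leq \theta_1 \leq \theta_2 \leq \pi$. We have $D_{n \pi + \theta}(x) = \min_{[0, \theta]} \ell$, where
\[
\ell(\vartheta) = \big\| P_n x - \langle x, a_n(\vartheta) \rangle_+ a_n(\vartheta) \big\| = \sqrt{ \| P_n x \|^2 - \langle x, a_n(\vartheta) \rangle_+^2 }.
\]
The function $\ell$ is Lipschitz, $\ell \geq | \langle x, q_n \rangle |$, and $\ell \ell' = - \langle x, a_n \rangle_+ \langle x, q_n \rangle$ almost everywhere. Since $\ell' = 0$ almost everywhere on $\{ \ell = 0 \}$, we obtain $| \ell' | \leq \langle x, a_n \rangle_+$ almost everywhere. Finally, $\min_{[0, \theta_1]} \ell - \min_{[0, \theta_2]} \ell \leq \int_{\theta_1}^{\theta_2} | \ell' |$.
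\end{proof}

\section{A minimizer which cannot be approached}\label{S3}

For $n \in \Z$ let
\[
\kappa_n = 2 + 2^n, \qquad \delta_n = \exp \left( - 8 n - 2^{n+2} \right).
\]
Then $\delta_{n+1} = e^{-4 \kappa_n} \delta_n$. Since $e^{2 (4 - \pi) \kappa} > 1 + \kappa^2$ for $\kappa > 0$, it follows that
\begin{equation}\label{Gap}
\sqrt{1 + \kappa_n^2} \; \delta_{n+1} < e^{- \pi \kappa_n} \delta_n.
\end{equation}
The function we are going to study is defined as follows:
\begin{framed}
\begin{equation}\label{Def}
\begin{gathered}
\sigma_n(x) = \max_{0 \leq \theta \leq \pi} \delta_n e^{- \kappa_n \theta} \langle x, a_n(\theta) \rangle, \qquad \sigma(x) = \sup_{n \in \Z} \sigma_n(x), \\
\Psi = \frac{1}{2} \sigma^2, \qquad F(x) = \Psi_1(x) = \frac{1}{2} \min_{p \in H} \left\{ \sigma^2(p) + \| x - p \|^2 \right\}.
\end{gathered}
\end{equation}
\end{framed}

Each $\sigma_n$ is sublinear, is $\delta_n$-Lipschitz, and depends only on the coordinates $n$ and $n + 1$. The choices $\theta = 0$ and $\theta = \pi$ show that $\sigma_n(x) \geq \delta_n e^{- \pi \kappa_n} | \langle x, e_n \rangle |$. Hence $\sigma : H \to [0, +\infty]$ is sublinear and lower semicontinuous, is finite on finitely supported vectors, and vanishes only at $0$. It follows that
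\[
F \in \cF, \qquad \argmin F = \{ 0 \}, \qquad F_\lambda = \Psi_{1 + \lambda} \quad \text{for all } \lambda \geq 0,
\]
and that $\nabla F_\lambda(r x) = r \nabla F_\lambda(x)$ for $r > 0$.

We begin with a description of the subgradients of $\Psi$.

\begin{lemma}\label{Subgr}
Let $g \in \partial \Psi(p)$ and $g \neq 0$. Then $\langle g, z \rangle \leq \sigma(p) \sigma(z)$ whenever $\sigma(z) < +\infty$. Moreover, there exist $n \in \Z$ and $\theta \in [0, \pi]$ such that
\begin{equation}\label{Level}
P_n g \in \R_+ a_n(\theta) \quad \text{and} \quad 0 < \sigma(p) \leq \frac{2}{\kappa_n} \delta_n e^{- \kappa_n \theta} \langle p, q_n(\theta) \rangle.
\end{equation}
\end{lemma}

\begin{proof}
For $r > 0$ we have $r \langle g, z \rangle \leq \frac12 (\sigma(p) + r \sigma(z))^2 - \frac12 \sigma^2(p)$. Dividing by $r$ and letting $r \to 0$ gives the first claim. Applied to $z = \pm e_i$, it shows that $\sigma(p) > 0$.

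({\em i}) Call an index $j$ active if $\sigma_j(p) = \sigma(p)$. Since $\sigma_j(p) \to 0$ as $j \to +\infty$, all large indices are inactive. Suppose that no index $j \geq m$ is active. Then the Lipschitz function $\sup_{j \geq m} \sigma_j$ is smaller than $\sigma(p)$ near $p$, while the functions $\sigma_j$ with $j < m$ do not depend on the coordinates beyond $m$. Hence $\sigma(p + z) = \sigma(p)$ for all small $z$ in the range of $P_{m+1}$, and so $P_{m+1} g = 0$. As $g \neq 0$, this cannot happen for every $m$. Therefore there is a largest active index $n$, and $P_{n+2} g = 0$.

({\em ii}) Let $j$ be active. The function
\[
\varphi_j(\theta) = e^{- \kappa_j \theta} \langle p, a_j(\theta) \rangle
\]
is an exponential times a sinusoid of period $2\pi$. The subset of $[0, \pi]$ on which it is positive is thus an interval, and $\log \varphi_j$ is strictly concave there. So $\varphi_j$ has a unique maximizer $\theta_j$ in $[0, \pi]$. Consequently $\sigma_j$ is differentiable at $p$, and its gradient is a positive multiple of $a_j(\theta_j)$.

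For small $z$ in the plane spanned by $e_n$ and $e_{n+1}$ we have
\[
\sigma(p + z) = \max \Big\{ \sup_{j \leq n - 2} \sigma_j(p), \ \sigma_{n-1}(p + z), \ \sigma_n(p + z) \Big\}.
\]
The vector $P_n g$ is a subgradient at $0$ of the restriction of $\Psi(p + \cdot)$ to this plane. Since $P_n a_{n-1}(\vartheta) = \sin \vartheta \, a_n(0)$, the formula for the subdifferential of a finite maximum yields
\begin{equation}\label{Split}
P_n g = \mu \, a_n(\theta_n) + \nu \, a_n(0), \qquad \mu, \nu \geq 0,
\end{equation}
where $\nu = 0$ unless $n - 1$ is active and $0 < \theta_{n-1} < \pi$.

({\em iii}) Put
\[
A = \langle p, a_n(\theta_n) \rangle = \frac{e^{\kappa_n \theta_n}}{\delta_n} \sigma(p), \qquad Q = \langle p, q_n(\theta_n) \rangle.
\]
If $\theta_n$ were $0$, then $a_{n-1}(\pi/2) = a_n(0)$ and \eqref{Gap} would give $\sigma_{n-1}(p) > \delta_n A = \sigma(p)$. Thus $\theta_n > 0$, and therefore $\varphi_n'(\theta_n) \geq 0$. This means that
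\[
Q \geq \kappa_n A.
\]
If $\nu = 0$, then \eqref{Level} holds with $\theta = \theta_n$.

Suppose now that $\nu > 0$. Then $\varphi_{n-1}'(\theta_{n-1}) = 0$, so the projection of $p$ onto the plane spanned by $e_{n-1}$ and $e_n$ has length $\sqrt{1 + \kappa_{n-1}^2} \, \langle p, a_{n-1}(\theta_{n-1}) \rangle$. By \eqref{Gap},
\[
\langle p, e_n \rangle \leq \sqrt{1 + \kappa_{n-1}^2} \, \frac{e^{\pi \kappa_{n-1}}}{\delta_{n-1}} \sigma(p) < \frac{\sigma(p)}{\delta_n} \leq A.
\]
On the other hand,
\[
\langle p, e_n \rangle = Q \sin \theta_n - A \cos \theta_n \geq A (2 \sin \theta_n - \cos \theta_n).
\]
Since $2 \sin \vartheta - \cos \vartheta \geq 1$ on $[\pi/3, \pi]$, we conclude that $\theta_n < \pi/3$. By \eqref{Split} there is $\theta \in [0, \theta_n]$ with $P_n g \in \R_+ a_n(\theta)$, and for this angle
\[
\langle p, q_n(\theta) \rangle = Q \cos(\theta_n - \theta) + A \sin(\theta_n - \theta) \geq \frac{Q}{2} \geq \frac{\kappa_n}{2} \frac{e^{\kappa_n \theta}}{\delta_n} \sigma(p).
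\]
This is \eqref{Level}.
\end{proof}

For the rest of the section we fix a bound $\Lambda \geq 0$ for the Moreau parameters, and we set
\[
\omega(\tau) = \frac{2}{\kappa_m} \left( 1 + (1 + \Lambda) \delta_{m-1}^2 \right) \ \text{ for } m \pi \leq \tau < (m + 1) \pi, \qquad c(s) = \exp \left( - \int_s^{+\infty} \omega(\tau) d\tau \right).
\]
The function $\omega$ is locally bounded and integrable at $+\infty$. Hence $c$ is continuous, $0 < c < 1$, and $c(s) \to 1$ as $s \to +\infty$.

The next lemma is the key to the construction. It says that the cone can be enlarged until it contains the gradient at $x$ without decreasing its weighted distance to $x$.

\begin{lemma}\label{Key}
To every $x \neq 0$ and $\lambda \in [0, \Lambda]$ one can assign a number $s = s(x, \lambda) \in \R$ such that
\begin{equation}\label{KeyIneq}
\nabla F_\lambda(x) \in K_s \quad \text{and} \quad c(r) D_r(x) \leq c(s) D_s(x) \ \text{ for all } r \leq s.
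\end{equation}
These numbers are bounded from above on $M \times [0, \Lambda]$ for every compact set $M \subseteq H \setminus \{ 0 \}$.
\end{lemma}

\begin{proof}
Let $g = \nabla F_\lambda(x)$ and $p = x - (1 + \lambda) g$. Then $g \neq 0$, and $g \in \partial \Psi(p)$ by \eqref{Prox}. Take $n$ and $\theta$ from Lemma \ref{Subgr} and put $s = n \pi + \theta$. Then $g \in K_s$, and $g$ is orthogonal to $q_n(\theta)$. By \eqref{Bounds} we have $\langle p, q_n(\theta) \rangle = \langle x, q_n(\theta) \rangle \leq D_s(x)$, so that
\begin{equation}\label{Small}
0 < \sigma(p) \leq \frac{2}{\kappa_n} \delta_n e^{- \kappa_n \theta} D_s(x).
\end{equation}
Consider $\tau = m \pi + \vartheta < s$ with $0 \leq \vartheta < \pi$. Then $\kappa_m \leq \kappa_n$ and, by \eqref{Gap}, $\delta_n e^{- \kappa_n \theta} \leq \delta_m e^{- \kappa_m \vartheta} \leq \delta_{m-1}$. Also $\sigma(a_\tau) \leq \delta_{m-1}$, because $\sigma_j(a_\tau) = 0$ for $j < m - 1$. The definition of $\sigma$, Lemma \ref{Subgr} and \eqref{Small} now give
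\[
\langle p, a_\tau \rangle \leq \frac{e^{\kappa_m \vartheta}}{\delta_m} \sigma(p) \leq \frac{2}{\kappa_m} D_s(x), \qquad \langle g, a_\tau \rangle \leq \sigma(p) \sigma(a_\tau) \leq \frac{2}{\kappa_m} \delta_{m-1}^2 D_s(x).
\]
Hence $\langle x, a_\tau \rangle \leq \omega(\tau) D_s(x)$. By Lemma \ref{Cones}, for $r \leq s$,
\[
D_r(x) \leq \left( 1 + \int_r^s \omega(\tau) d\tau \right) D_s(x) \leq \frac{c(s)}{c(r)} D_s(x).
\]

When $(x, \lambda)$ runs through $M \times [0, \Lambda]$, the points $p$ form a compact set. On this set the lower semicontinuous function $\sigma$ is positive, hence bounded away from zero. Since $\sigma(p) \leq \delta_n \| x \|$ by \eqref{Small}, the indices $n$ are bounded from above.
\end{proof}

Given a continuous curve $x : [t_0, +\infty) \to H$, let $G(t)$ be the closed convex cone generated by
\[
\{ \nabla F_\lambda(x(\tau)) : t_0 \leq \tau \leq t, \ 0 \leq \lambda \leq \Lambda \}.
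\]
Our only assumption on the curve is the following one, in which $\xi : [t_0, +\infty) \to H$ is a locally integrable drift:
\begin{framed}
\begin{equation}\label{Adm}
x(t) - x(t') + \int_t^{t'} \xi(\tau) d\tau \in G(t') \quad \text{for all } t_0 \leq t \leq t'.
\end{equation}
\end{framed}
\noindent
For a locally absolutely continuous curve it holds as soon as $\dot x(t) \in \xi(t) - G(t)$ almost everywhere. The main case is $\xi = 0$.

\begin{theorem}\label{Main}
Let $F$ be given by \eqref{Def}, let $\Lambda \geq 0$, and let $x$ be a continuous curve which satisfies \eqref{Adm}. Then, for all $N \in \Z$ and $T \geq t_0$,
\begin{equation}\label{MainIneq}
\| x(T) \| \geq c(N \pi) \| P_{N+1} x(t_0) \| - \int_{t_0}^T \| P_N \xi(t) \| dt.
\end{equation}
In particular, if $\xi = 0$ and $x(t_0) = x_0 \neq 0$, then
\[
\inf_{t \geq t_0} \| x(t) \| \geq \rho_\Lambda(x_0) := \sup_{N \in \Z} c(N \pi) \| P_{N+1} x_0 \| > 0.
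\]
\end{theorem}

\begin{proof}
Fix $N$ and $T$, and put $m(t) = \int_{t_0}^t \| P_N \xi(\tau) \| d\tau$. In the first three steps we assume that $x$ does not vanish on $[t_0, T]$.

({\em i}) For $t \in [t_0, T]$ define
\[
S(t) = \max \Big\{ N \pi, \ \sup \{ s(x(\tau), \lambda) : t_0 \leq \tau \leq t, \ 0 \leq \lambda \leq \Lambda \} \Big\}.
\]
By Lemma \ref{Key}, the function $S$ is finite and non-decreasing, and $G(t) \subseteq K_{S(t)}$. Our energy is
\[
E(t) = c(S(t)) \, D_{S(t)}(x(t)).
\]
From \eqref{KeyIneq}, the continuity of $s \mapsto c(s) D_s(x(t_0))$ and \eqref{Bounds} we obtain
\begin{equation}\label{Ends}
E(t_0) \geq c(N \pi) D_{N \pi}(x(t_0)) \geq c(N \pi) \| P_{N+1} x(t_0) \|, \qquad E(T) \leq \| x(T) \|.
\end{equation}
For $s \geq N \pi$ we have $D_s(z) \leq \| P_N z \|$. Therefore \eqref{Adm} implies
\begin{equation}\label{Step}
D_s(x(t) - x(t')) \leq m(t') - m(t) \quad \text{whenever } t \leq t' \text{ and } s \geq S(t').
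\end{equation}

({\em ii}) Let $t_0 \leq t \leq t' \leq T$, and write $S = S(t)$ and $S' = S(t')$. We claim that
\begin{equation}\label{Almost}
E(t) \leq E(t') + m(t') - m(t) + (S' - S) \max_{t \leq \tau \leq t'} \| x(t) - x(\tau) \|.
\end{equation}
If $S' = S$, this follows from \eqref{Step}, the subadditivity of $D_S$ and $c \leq 1$. If $S' > S$, there are $\tau_j \in (t, t']$ and $\lambda_j \in [0, \Lambda]$ with $S < s(x(\tau_j), \lambda_j) \to S'$. We may assume that $\tau_j \to \tau \in [t, t']$. Passing to the limit in \eqref{KeyIneq}, we find
\[
c(S) D_S(x(\tau)) \leq c(S') D_{S'}(x(\tau)).
\]
Subadditivity, Lemma \ref{Cones} and \eqref{Step} give
\begin{align*}
D_S(x(t)) &\leq D_S(x(\tau)) + D_{S'}(x(t) - x(\tau)) + (S' - S) \| x(t) - x(\tau) \| \\
&\leq D_S(x(\tau)) + m(\tau) - m(t) + (S' - S) \| x(t) - x(\tau) \|, \\
D_{S'}(x(\tau)) &\leq D_{S'}(x(t')) + m(t') - m(\tau).
\end{align*}
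Combining these three estimates and using $c \leq 1$ again, we arrive at \eqref{Almost}.

({\em iii}) Sum \eqref{Almost} over a partition of $[t_0, T]$. The last terms add up to at most $S(T) - S(t_0)$ times the largest oscillation of $x$ on an interval of the partition. By uniform continuity this tends to zero with the mesh. Hence $E(t_0) \leq E(T) + m(T)$, and \eqref{MainIneq} follows from \eqref{Ends}.

({\em iv}) Suppose finally that $x$ has a first zero $T_1 \leq T$. If $T_1 = t_0$, there is nothing to prove. Otherwise \eqref{MainIneq} holds at all times before $T_1$, and by continuity at $T_1$. Its right hand side is therefore nonpositive at $T_1$, and it remains so afterwards.
\end{proof}

\begin{corollary}\label{Schemes}
Let $x_0 \neq 0$, and let all the Moreau parameters below lie in $[0, \Lambda]$. The following sequences and curves, started at $x_0$, stay at distance at least $\rho_\Lambda(x_0) > 0$ from the minimizer of $F$.
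\begin{enumerate}
\item The iterates of
\begin{equation}\label{Scheme}
y_k = x_k + \alpha_k (x_k - x_{k-1}), \qquad x_{k+1} = y_k + \beta_k (x_k - x_{k-1}) - \gamma_k \nabla F_{\lambda_k}(y_k),
\end{equation}
where $x_{-1} = x_0$ and $\alpha_k, \beta_k, \gamma_k \geq 0$ are arbitrary.

\item The solutions of $\dot x + b(t) \nabla F_{\lambda(t)}(x) = 0$, and those of $\ddot x + \gamma(t) \dot x + b(t) \nabla F_{\lambda(t)}(x) = 0$ with $\dot x(t_0) = 0$, for arbitrary continuous $\gamma$ and $b \geq 0$.

\item The solutions of \eqref{Syst} with $\Phi = F$, $\varepsilon = 0$, $t b(t) \geq \alpha \beta$ for all $t \geq t_0$, and $\dot x_0 = - \beta \nabla F_{\lambda(t_0)}(x_0)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We check \eqref{Adm} with $\xi = 0$. In the first case take the polygonal curve through $x_0, y_0, x_1, y_1, \dots$ By induction, each of its edges is opposite to a nonnegative combination of gradients at vertices already reached. In the second case the first order equation is clear, and the second order one gives
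\[
\dot x(t) = - \int_{t_0}^t \exp \left( - \int_\tau^t \gamma \right) b(\tau) \nabla F_{\lambda(\tau)}(x(\tau)) d\tau \in - G(t).
\]
The third case is Lemma \ref{Change} with $u = 1$ and $w = 0$.
\end{proof}

\begin{remark}
For $\lambda_k = 0$, the scheme \eqref{Scheme} contains gradient descent, the heavy ball method, Nesterov's method and the Fletcher--Reeves conjugate gradient method. For $\gamma_k = \lambda_k$ it contains the proximal point algorithm and its inertial versions. Line searches, adaptive or random rules, and restarts that set the momentum to zero only select the coefficients, so they are covered as long as these are nonnegative. All trajectories of the gradient flow of $F$ converge weakly to $0$ by \cite{Bruck}, and only the constant one converges strongly.
\end{remark}

\begin{remark}
By \eqref{Def}, $2 F(x)$ is the squared distance from $(x, 0)$ to the closed convex cone $\epi \sigma \subseteq H \times \R$, and the nearest point has first component $x - \nabla F(x)$. Gradient descent with unit step is thus the method of alternating projections for this cone and the hyperplane $H \times \{ 0 \}$, which meet only at the origin. So the phenomenon discovered by Hundal \cite{Hundal} can occur for every nonzero starting point of the hyperplane.
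\end{remark}

\section{Failure of strong convergence of the trajectories}\label{S4}

We return to \eqref{Syst} with a Tikhonov term and an arbitrary initial velocity. The assumptions are
\begin{framed}
\begin{equation}\label{A1}
\alpha > 1 \quad \text{and} \quad t b(t) \geq \alpha \beta \ \text{ for all large } t,
\end{equation}
\begin{equation}\label{A2}
\int_{t_0}^{+\infty} t \varepsilon(t) dt < +\infty.
\end{equation}
\end{framed}
\noindent
Both of them hold in the fast setting. None of the parameter functions is required to be monotone.

\begin{theorem}\label{Generic}
Let $\Phi = F$, let $\lambda$ be bounded, and assume \eqref{A1}. Suppose that \eqref{Scalar} has a solution $u$ which is positive and non-increasing for large $t$ and satisfies $\int^{+\infty} t^{-\alpha} u^{-2}(t) dt < +\infty$. Then there is an open dense set of initial data $(x_0, \dot x_0) \in H \times H$ for which the solution of \eqref{Syst} satisfies
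\[
\liminf_{t \to +\infty} \frac{\| x(t) - x^* \|}{u(t)} > 0.
\]
In particular, if $\lambda$ is bounded and \eqref{A1} and \eqref{A2} hold, then $\liminf_{t \to +\infty} \| x(t) - x^* \| > 0$ for an open dense set of initial data.
\end{theorem}

\begin{proof}
Recall that $x^* = 0$. Let $\Lambda = \sup \lambda$, and take $T$ so large that Lemma \ref{Change} applies. Since $\nabla F_\lambda$ is positively homogeneous, the gradients at $x(\tau)$ and at $y(\tau) = x(\tau)/u(\tau)$ generate the same cones. Thus $y$ satisfies \eqref{Adm} on $[T, +\infty)$ with $\xi(t) = t^{-\alpha} u^{-2}(t) w$. Theorem \ref{Main} gives, for all $t \geq T$ and $N \in \Z$,
\[
\frac{\| x(t) \|}{u(t)} \geq \frac{c(N \pi)}{u(T)} \| P_{N+1} x(T) \| - \| P_N w \| \int_T^{+\infty} \frac{d\tau}{\tau^\alpha u^2(\tau)}.
\]
Let $U$ be the set of pairs $(x(T), w) \in H \times H$ for which the right hand side is positive for some $N$. This set is open. It is also dense, because it contains all pairs for which $w$ is finitely supported and $P_N x(T) \neq 0$ for every $N$. The map $(x_0, \dot x_0) \mapsto (x(T), w)$ is a homeomorphism, so the preimage of $U$ is open and dense.

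Under \eqref{A2}, Lemma \ref{ScalarLemma} provides a solution $u$ which is non-increasing and takes values in $[1/2, 1]$ for large $t$. The integral condition holds since $\alpha > 1$.
\end{proof}

\begin{remark}
In the fast setting with $\lambda \leq \Lambda$, every trajectory is bounded, and $F_\Lambda(x(t)) \leq F_{\lambda(t)}(x(t)) \to 0$ by \eqref{Rate}. Hence every trajectory converges weakly to $0$ and has the fast rate of the values, but those which converge strongly start in a nowhere dense set.
\end{remark}

\subsection{The case of an unbounded Moreau parameter}

We now let $\lambda$ grow without any restriction. The objective function will be built while the method is running, by making its set of minimizers shrink in small steps. Put
\[
h_j = \frac{1}{j + 4}, \qquad s_0 = 0, \qquad s_{j+1} = s_j + h_j, \qquad C_j = K_{s_j}^\circ.
\]
The cones $C_j$ decrease, and $C_j$ lies in the range of $P_n$ when $s_j \geq n \pi$. Since $s_j \to +\infty$, we have $\bigcap_j C_j = \{ 0 \}$. The vector $z_0 = e_{-1} + e_0$ satisfies $D_0(z_0) = \dist(z_0, C_0) = 1$.

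\begin{lemma}\label{Turn}
Let $z_1, z_2, \dots$ be such that $z_j - z_{j+1} \in K_{s_j}$ and $\dist(z_{j+1}, C_j) \leq h_j$ for all $j \geq 0$. Then $D_{s_j}(z_j) \geq 1/2$ for all $j \geq 0$.
\end{lemma}

\begin{proof}
Let $\bar z$ be the projection of $z_{j+1}$ onto $C_j$, so that $\| \bar z \| = D_{s_j}(z_{j+1})$. For $\tau \geq s_j$ we have $a_\tau \in K_\tau$, and hence $D_{s_j}(a_\tau) \leq \tau - s_j$ by Lemma \ref{Cones}. Since $\bar z \in K_{s_j}^\circ$, it follows that
\[
\langle z_{j+1}, a_\tau \rangle \leq \langle \bar z, a_\tau \rangle + h_j \leq (\tau - s_j) D_{s_j}(z_{j+1}) + h_j.
\]
Integrating over $[s_j, s_{j+1}]$ and using Lemma \ref{Cones} and \eqref{Mono}, we obtain
\[
D_{s_{j+1}}(z_{j+1}) \geq \left( 1 - \frac{h_j^2}{2} \right) D_{s_j}(z_{j+1}) - h_j^2 \geq \left( 1 - \frac{h_j^2}{2} \right) D_{s_j}(z_j) - h_j^2.
\]
By induction, $D_{s_j}(z_j) \geq 1 - \frac32 \sum_{i < j} h_i^2$, and $\sum_{i \geq 0} h_i^2 \leq 1/3$.
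\end{proof}

Fix $\alpha$, $\beta$, $\varepsilon$ and $x_0$. A \emph{feedback law} assigns to every $\Phi \in \cF$ two continuous functions $\lambda \geq 0$ and $b \geq \alpha \beta / t$ on $[t_0, +\infty)$, and with them the solution of \eqref{First} with $x(t_0) = x_0$ and $v(t_0) = 0$. We call the law \emph{causal} if it uses only what has been observed along the trajectory. Precisely, suppose that $\widetilde \Phi \in \cF$ and that $\widetilde \Phi_{\lambda(t)}$ and $\Phi_{\lambda(t)}$ have the same value and gradient at $x(t)$ for all $t \in [t_0, T]$. Then the law must assign the same $b$ and $\lambda$ to $\widetilde \Phi$ as to $\Phi$ on $[t_0, T]$. By uniqueness for \eqref{First}, the two trajectories then coincide on $[t_0, T]$.

\begin{theorem}\label{Feedback}
Let $\alpha > 1$, $\int_{t_0}^{+\infty} t \varepsilon(t) dt \leq (\alpha - 1)/2$ and $x_0 \neq 0$. For every causal feedback law there exists $\Phi \in \cF$ whose trajectory satisfies
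\[
\inf_{t \geq t_0} \dist(x(t), \argmin \Phi) > 0.
\]
\end{theorem}

\begin{proof}
Choose the basis so that $x_0 = R z_0$ with $R > 0$. Let $u$ be given by Lemma \ref{ScalarLemma} with $T = t_0$. We use the functions $\Phi^j$ of Lemma \ref{Hide} with $Z_j = C_j$ and $\eta_0 = 1$, and we choose the weights $\eta_1, \eta_2, \dots$ one after the other.

Suppose that $\Phi^j$ has been defined. Let $x^j$ and $\lambda^j$ be the trajectory and the Moreau parameter assigned to it, and let $y^j = x^j/u$. Every point of the cone $C_j$ minimizes $\Phi^j_\lambda$, so the gradient inequality shows that all gradients of $\Phi^j_\lambda$ lie in $C_j^\circ = K_{s_j}$. Lemma \ref{Change}, with $w = 0$, yields
\begin{equation}\label{Incr}
y^j(t) - y^j(t') \in K_{s_j} \quad \text{for all } t \leq t'.
\end{equation}
If $\dist(y^j(t), C_j) > R h_j$ for all $t$, then $\dist(x^j(t), C_j) > R h_j / 2$ for all $t$, and we take $\Phi = \Phi^j$. Otherwise, since this distance is at least $R$ at time $t_0$, there is a first time $t_{j+1}$ at which it equals $R h_j$. We apply Lemma \ref{Hide} to the compact set $\{ (x^j(t), \lambda^j(t)) : t_0 \leq t \leq t_{j+1} \}$ and choose $\eta_{j+1} = \min \{ \eta_j, \bar \eta \}$. By causality, all the later functions, including $\Phi^\infty$, have the trajectory $x^j$ on $[t_0, t_{j+1}]$. The times $t_j$ are increasing, because $C_{j+1} \subseteq C_j$ and $h_{j+1} < h_j$.

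If the construction never stops, take $\Phi = \Phi^\infty$, whose only minimizer is $0$. Let $x$ be its trajectory and $y = x/u$. By \eqref{Incr}, Lemma \ref{Turn} applies to $z_j = y(t_j)/R$. Together with \eqref{Mono} it gives
\[
\| y(t) \| \geq D_{s_j}(y(t)) \geq D_{s_j}(y(t_j)) \geq \frac{R}{2} \quad \text{for } t_j \leq t \leq t_{j+1}.
\]
If the times $t_j$ had a finite limit $T$, then $y(T)$ would lie in $\bigcap_j C_j = \{ 0 \}$, which contradicts this estimate. Hence $t_j \to +\infty$, and $\| x(t) \| \geq R/4$ for all $t \geq t_0$.
\end{proof}

\begin{corollary}\label{Prescribed}
Let $b$, $\lambda$ and $\varepsilon$ be given functions, and assume \eqref{A1} and \eqref{A2}. Then there exist $\Phi \in \cF$ and a solution of \eqref{Syst} with $\liminf_{t \to +\infty} \dist(x(t), \argmin \Phi) > 0$. In particular, no choice of parameters in the fast setting guarantees strong convergence to a minimizer.
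\end{corollary}

\begin{proof}
Choose $T$ such that $t b(t) \geq \alpha \beta$ on $[T, +\infty)$ and $\int_T^{+\infty} t \varepsilon(t) dt \leq (\alpha - 1)/2$. A law which does not depend on $\Phi$ is causal. Apply Theorem \ref{Feedback} with initial time $T$, and extend the solution backward to $t_0$.
\end{proof}

\section{Fej\'er monotone algorithms}\label{S5}

Until now the gradients were evaluated on the trajectory. In this section they may be evaluated anywhere. By an \emph{algorithm} we mean a starting point $x_0 \in H$ together with a deterministic rule of the following kind. At step $k \geq 0$ it chooses, from the answers received so far, a query $(y_k, \mu_k) \in H \times [0, +\infty)$. It receives $\Phi_{\mu_k}(y_k)$ and $\nabla \Phi_{\mu_k}(y_k)$, hence also $\prox_{\mu_k \Phi}(y_k)$, and then it chooses $x_{k+1}$. The rule need not be continuous, it has unlimited memory, and it may keep $x_{k+1} = x_k$ during an inner loop.

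The algorithm is \emph{Fej\'er monotone} if $\| x_{k+1} - z \| \leq \| x_k - z \|$ for all $\Phi \in \cF$, $z \in \argmin \Phi$ and $k \geq 0$. We need much less, namely that for all $\Phi \in \cF$ and $k \geq 0$
\begin{framed}
\begin{equation}\label{Rec}
\langle x_{k+1} - x_k, d \rangle \geq 0 \quad \text{whenever } \argmin \Phi \text{ contains a half-line } z + \R_+ d.
\end{equation}
\end{framed}
\noindent
The difference $\| x_{k+1} - z - r d \|^2 - \| x_k - z - r d \|^2$ is affine in $r$, with slope $-2 \langle x_{k+1} - x_k, d \rangle$. So \eqref{Rec} holds for Fej\'er monotone algorithms, and more generally whenever $\| x_{k+1} - z \|^2 - \| x_k - z \|^2$ is bounded from above over $z \in \argmin \Phi$ for each $\Phi$ and $k$. It also holds if $x_k - x_{k+1}$ is always a nonnegative combination of the gradients received, since $\langle \nabla \Phi_\mu(y), d \rangle \leq 0$ by the gradient inequality.

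\begin{theorem}\label{BlackBox}
For every algorithm satisfying \eqref{Rec}, in particular for every Fej\'er monotone algorithm, there exists $\Phi \in \cF$ such that
\[
\liminf_{k \to +\infty} \dist(x_k, \argmin \Phi) > 0.
\]
\end{theorem}

\begin{proof}
After an affine isometry we may assume that the algorithm runs in $H \times \R$ and that $x_0 = (z_0, 0)$. We write $x = (x', x'')$ for the points of this space. The additional coordinate will prevent the algorithm from ever querying a minimizer.

We use the functions $\Phi^k$ of Lemma \ref{Hide} with $Z_k = C_{j(k)} \times I_k$ and $\eta_0 = 1$. Set $j(0) = 0$ and $I_{-1} = [0, 1]$. At step $k$, the point $x_k$ and the query $(y_k, \mu_k)$ are determined by the previous answers. For $k \geq 1$ put
\[
j(k) =
\begin{cases}
j(k-1) + 1, & \text{if } \dist(x_k', C_{j(k-1)}) \leq h_{j(k-1)}, \\
j(k-1), & \text{otherwise.}
\end{cases}
\]
For $k \geq 0$ choose a nondegenerate compact interval $I_k \subseteq I_{k-1}$ which does not contain $y_k''$, and answer the query with the function $\Phi^k$. Since $y_k \notin Z_k$, Lemma \ref{Hide} applies to the set $\{ (y_k, \mu_k) \}$, and we choose $\eta_{k+1} = \min \{ \eta_k, \bar \eta \}$.

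Each answer is then also correct for all the later functions. Thus $(x_k)$ is the sequence generated on $\Phi = \Phi^\infty$, and $x_0, \dots, x_{k+1}$ are also the first iterates generated on $\Phi^k$. Applying \eqref{Rec} to $\Phi^k$, we get
\begin{equation}\label{IncrD}
x_k' - x_{k+1}' \in C_{j(k)}^\circ = K_{s_{j(k)}} \quad \text{for all } k \geq 0.
\end{equation}

If $j(k)$ is eventually equal to some $j$, then $\dist(x_k, \argmin \Phi) \geq \dist(x_k', C_j) > h_j$ for all large $k$. Otherwise $\argmin \Phi \subseteq \{ 0 \} \times \R$. Let $k_j$ be the first $k$ with $j(k) = j$. By \eqref{IncrD}, Lemma \ref{Turn} applies to $z_j = x_{k_j}'$. Using \eqref{Mono}, we conclude that for $k_j \leq k < k_{j+1}$
\[
\dist(x_k, \argmin \Phi) \geq \| x_k' \| \geq D_{s_j}(x_k') \geq D_{s_j}(z_j) \geq \frac12. \qedhere
\]
\end{proof}

\begin{remark}
All the functions in this proof have minimal value $0$. The theorem therefore remains true for algorithms which are given $\Phi^*$.
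\end{remark}

\section{Analysis of the conditions}\label{S6}

\subsection{Polynomial parameters}

Let $\alpha > 1$, $b(t) = b_0 t^n$, $\lambda(t) = \lambda_0 t^l$ and $\varepsilon(t) = \varepsilon_0 t^{-d}$, with positive coefficients and $n > -1$. Then \eqref{A1} holds, and our results read as follows.

\begin{itemize}
\item If $d > 2$ and $l \leq 0$, the trajectories for $\Phi = F$ do not converge strongly to $x^*$ for an open dense set of initial data.

\item If $d > 2$ and $l > 0$, strong convergence to a minimizer fails for some $\Phi \in \cF$ and some initial data.

\item Let $d = 2$, $l \leq 0$ and $\varepsilon_0 < (\alpha - 1)^2/4$. Then $u(t) = t^{-\gamma}$ solves \eqref{Scalar} for
\[
\gamma = \frac{\alpha - 1 - \sqrt{(\alpha - 1)^2 - 4 \varepsilon_0}}{2},
\]
and $\alpha - 2 \gamma > 1$. By Theorem \ref{Generic}, the trajectories for $\Phi = F$ satisfy
\[
\liminf_{t \to +\infty} t^\gamma \| x(t) - x^* \| > 0
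\]
for an open dense set of initial data. The exponent $\gamma$ depends neither on the time scaling nor on the Hessian-driven damping.
\end{itemize}

\subsection{The restrictions on the Moreau parameter}

The bound $\Lambda$ cannot be removed from Theorem \ref{Main}, whatever the function. Indeed, for every $\Phi \in \cF$ and $x \in H$ one has $\prox_{\mu \Phi}(x) \to \proj_{\argmin \Phi} x$ as $\mu \to +\infty$ \cite[Chapter 23]{BC}. If $\Phi$ is known, we can therefore choose $\mu_k$ so that $x_{k+1} = \prox_{\mu_k \Phi}(x_k)$ is within $2^{-k}$ of $\proj_{\argmin \Phi} x_k$. Then $\| x_{k+2} - x_{k+1} \| \leq 2^{-k} + 2^{-k-1}$, and the sequence converges strongly to a minimizer. In this sense a large Moreau parameter does act like Tikhonov regularization. Theorem \ref{BlackBox} shows that no deterministic rule can find such parameters for all $\Phi \in \cF$ from finitely many evaluations per step.

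\subsection{The restriction on the directions}

In Theorem \ref{Main} the cone $G(t)$ cannot be widened by any fixed angle. The velocity of the following flow differs from $- \nabla \Phi(x)$ by at most $\eta \| \nabla \Phi(x) \|$. The first alternative in the proof is the classical situation of \cite{CPS}.

\begin{proposition}
Let $\Phi \in \cF$ and $0 < \eta < 1$. Every solution of
\[
\dot x(t) + \nabla \Phi(x(t)) + \varepsilon(t) x(t) = 0, \qquad \varepsilon(t) = \frac{\eta \| \nabla \Phi(x(t)) \|}{1 + \| x(t) \|},
\]
converges strongly to a minimizer of $\Phi$.
\end{proposition}

\begin{proof}
The vector field is locally Lipschitz and has linear growth, so the solutions are global. With $g(t) = \nabla \Phi(x(t))$ we have $\| \dot x \| \leq 2 \| g \|$ and $\frac{d}{dt} \Phi(x) \leq - (1 - \eta) \| g \|^2$. By convexity,
\begin{equation}\label{Dist}
\frac12 \frac{d}{dt} \| x - x^* \|^2 \leq - \varepsilon \left( \| x - x^* \|^2 + \langle x^*, x - x^* \rangle \right).
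\end{equation}
The right hand side is nonpositive when $\| x - x^* \| \geq \| x^* \|$, so $x$ is bounded. Thus $g$ is Lipschitz and square integrable, which gives $g(t) \to 0$ and $\Phi(x(t)) \to \Phi^*$. All weak cluster points of $x$ are therefore minimizers, and $\liminf_{t \to +\infty} \langle x^*, x(t) - x^* \rangle \geq 0$. If $\varepsilon$ is not integrable, then \eqref{Dist} and Gronwall's lemma give $x(t) \to x^*$. If $\varepsilon$ is integrable, then so are $\| g \|$ and $\| \dot x \|$. In this case $x(t)$ has a strong limit, which is a minimizer.
\end{proof}

\section{Appendix}

We prove here the two auxiliary lemmas used in Sections \ref{S4} and \ref{S5}.

\begin{lemma}\label{ScalarLemma}
Let $\alpha > 1$ and $\int_T^{+\infty} t \varepsilon(t) dt \leq (\alpha - 1)/2$. On $[T, +\infty)$, the solution of \eqref{Scalar} with $u(T) = 1$ and $\dot u(T) = 0$ is non-increasing and takes values in $[1/2, 1]$.
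\end{lemma}

\begin{proof}
As long as $u$ is positive, $\dot u(t) = - t^{-\alpha} \int_T^t \tau^\alpha \varepsilon(\tau) u(\tau) d\tau \leq 0$. Hence $u \leq 1$, and Fubini's theorem gives
\[
u(t) \geq 1 - \frac{1}{\alpha - 1} \int_T^{+\infty} \tau \varepsilon(\tau) d\tau \geq \frac12.
\]
So $u$ never reaches zero.
\end{proof}

\begin{lemma}\label{Hide}
Let $Z_0 \supseteq Z_1 \supseteq \dots$ be closed convex sets, each of which meets the closed unit ball, let $Z_\infty$ be their intersection, and let $\eta_0 \geq \eta_1 \geq \dots > 0$. For $0 \leq j \leq \infty$ define
\[
\Psi^j = \frac12 \sup_{0 \leq i < j + 1} \eta_i^2 \dist^2(\cdot, Z_i), \qquad \Phi^j = (\Psi^j)_1.
\]
Then $\Phi^j \in \cF$ and $\argmin \Phi^j = Z_j$. Moreover, let $j$ be finite and let $M$ be a compact set of pairs $(x, \lambda)$ with $x \notin Z_j$ and $\lambda \geq 0$. There is $\bar \eta > 0$, depending only on $\Psi^j$ and $M$, with the following property. If $\eta_{j+1} \leq \bar \eta$, then $\Phi^i_\lambda$ and $\Phi^j_\lambda$ have the same value and gradient at $x$, for all $(x, \lambda) \in M$ and $j \leq i \leq \infty$.
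\end{lemma}

\begin{proof}
The set $Z_\infty$ is nonempty by weak compactness. Since $\dist(p, Z_i) \leq \| p \| + 1$, the functions $\Psi^j$ are finite, convex and continuous, and $\Psi^j$ vanishes exactly on $Z_j$. This proves the first claim.

For $(x, \lambda) \in M$ let $p = \prox_{(1 + \lambda) \Psi^j}(x)$. From $0 \leq \Psi^j \leq \frac12 \eta_0^2 \dist^2(\cdot, Z_j)$ we see that $\partial \Psi^j = \{ 0 \}$ on $Z_j$. If $p$ belonged to $Z_j$, then \eqref{Prox} would give $x = p \in Z_j$. So these points $p$ form a compact set on which $\Psi^j$ is positive, and we can choose $\bar \eta > 0$ with
\[
\frac12 \bar \eta^2 (\| p \| + 1)^2 \leq \Psi^j(p)
\]
for all of them. If $\eta_{j+1} \leq \bar \eta$ and $i \geq j$, then $\Psi^i \geq \Psi^j$ everywhere, with equality at $p$. Therefore $p$ also minimizes $\Psi^i + \frac{1}{2 (1 + \lambda)} \| x - \cdot \|^2$, with the same minimal value. By \eqref{Prox}, the gradients agree as well.
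\end{proof}

\begin{thebibliography}{99}

\bibitem{ABCR} H. Attouch, A. Balhag, Z. Chbani, H. Riahi, \emph{Damped inertial dynamics with vanishing Tikhonov regularization: strong asymptotic convergence towards the minimum norm solution}, J. Differential Equations 311 (2022), 29--58.

\bibitem{AC} H. Attouch, A. Cabot, \emph{Convergence of damped inertial dynamics governed by regularized maximally monotone operators}, J. Differential Equations 264 (2018), 7138--7182.

\bibitem{ACPR} H. Attouch, Z. Chbani, J. Peypouquet, P. Redont, \emph{Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity}, Math. Program. 168 (2018), 123--175.

\bibitem{ACR} H. Attouch, Z. Chbani, H. Riahi, \emph{Combining fast inertial dynamics for convex optimization with Tikhonov regularization}, J. Math. Anal. Appl. 457 (2018), 1065--1094.

\bibitem{APR} H. Attouch, J. Peypouquet, P. Redont, \emph{Fast convex optimization via inertial dynamics with Hessian driven damping}, J. Differential Equations 261 (2016), 5734--5783.

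\bibitem{Baillon} J.-B. Baillon, \emph{Un exemple concernant le comportement asymptotique de la solution du probl\`eme $du/dt + \partial \varphi(u) \ni 0$}, J. Funct. Anal. 28 (1978), 369--376.

\bibitem{BBDHV} H. H. Bauschke, J. V. Burke, F. R. Deutsch, H. S. Hundal, J. D. Vanderwerff, \emph{A new proximal point iteration that converges weakly but not in norm}, Proc. Amer. Math. Soc. 133 (2005), 1829--1835.

\bibitem{BC01} H. H. Bauschke, P. L. Combettes, \emph{A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces}, Math. Oper. Res. 26 (2001), 248--264.

\bibitem{BC} H. H. Bauschke, P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd edition, Springer, 2017.

\bibitem{BMR} H. H. Bauschke, E. Matou\v{s}kov\'a, S. Reich, \emph{Projection and proximal point methods: convergence results and counterexamples}, Nonlinear Anal. 56 (2004), 715--738.

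\bibitem{BCL} R. I. Bo\c{t}, E. R. Csetnek, S. C. L\'aszl\'o, \emph{Tikhonov regularization of a second order dynamical system with Hessian driven damping}, Math. Program. 189 (2021), 151--186.

\bibitem{BFN} R. I. Bo\c{t}, J. Fadili, D.-K. Nguyen, \emph{The iterates of Nesterov's accelerated algorithm converge in the critical regimes}, arXiv preprint, 2025.

\bibitem{BK} R. I. Bo\c{t}, M. A. Karapetyants, \emph{A fast continuous time approach with time scaling for nonsmooth convex optimization}, Adv. Contin. Discrete Models (2022), article 73.

\bibitem{Bruck} R. E. Bruck, \emph{Asymptotic convergence of nonlinear contraction semigroups in Hilbert space}, J. Funct. Anal. 18 (1975), 15--26.

\bibitem{BuiC} M. N. B\`ui, P. L. Combettes, \emph{The Douglas--Rachford algorithm converges only weakly}, SIAM J. Control Optim. 58 (2020), 1118--1120.

\bibitem{CPS} R. Cominetti, J. Peypouquet, S. Sorin, \emph{Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization}, J. Differential Equations 245 (2008), 3753--3763.

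\bibitem{CK} E. R. Csetnek, M. A. Karapetyants, \emph{A fast continuous time approach for nonsmooth convex optimization with time scaling and Tikhonov regularization}, arXiv:2207.12023.

\bibitem{GL} A. Genel, J. Lindenstrauss, \emph{An example concerning fixed points}, Israel J. Math. 22 (1975), 81--86.

\bibitem{Guler} O. G\"uler, \emph{On the convergence of the proximal point algorithm for convex minimization}, SIAM J. Control Optim. 29 (1991), 403--419.

\bibitem{Hundal} H. S. Hundal, \emph{An alternating projection that does not converge in norm}, Nonlinear Anal. 57 (2004), 35--61.

\bibitem{JR} U. Jang, E. K. Ryu, \emph{Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof}, arXiv preprint, 2025.

\bibitem{K} M. A. Karapetyants, \emph{A fast continuous time approach for non-smooth convex optimization using Tikhonov regularization technique}, arXiv:2303.09980.

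\bibitem{KP} E. Kopeck\'a, A. Paszkiewicz, \emph{Strange products of projections}, Israel J. Math. 219 (2017), 271--286.

\bibitem{L} S. C. L\'aszl\'o, \emph{On the strong convergence of the trajectories of a Tikhonov regularized second order dynamical system with asymptotically vanishing damping}, arXiv:2202.08980.

\bibitem{LS} M. H. Le, A. Simonetto, \emph{High-resolution inertial dynamics with time-rescaled gradients for nonsmooth convex optimization}, arXiv:2603.25401.

\bibitem{NY} A. S. Nemirovski, D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{SBC} W. Su, S. Boyd, E. J. Cand\`es, \emph{A differential equation for modeling Nesterov's accelerated gradient method: theory and insights}, J. Mach. Learn. Res. 17 (2016), no. 153, 1--43.

\bibitem{Nonconv} \emph{Nonconvergent Nesterov trajectories for smooth convex objectives}, arXiv:2612.36924.

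\bibitem{Resc} \emph{Rescaled inertial dynamics with general viscous and Hessian-driven damping: strong convergence of trajectories in continuous and discrete cases}, arXiv:2612.45676.

\bibitem{Ball} \emph{Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm}, arXiv:2612.10930.

\bibitem{Sharp} \emph{The sharp damping threshold for point convergence of Nesterov flow}, arXiv:2612.10225.

\end{thebibliography}

\end{document}
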